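\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Cl}{C_{lin}}
\newcommand{\Cu}{C_{iud}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\pin}{\mathsf{p}_{\mathsf{i}}}
\newcommand{\pde}{\mathsf{p}_{\mathsf{d}}}
\newcommand{\ind}{\mathbf{1}}

\title{Linear Coding Capacity of\\Write and Partial Response Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest rate that binary linear codes and their cosets can achieve, with any decoder, over two channel models for magnetic recording: the binary-input partial response channel with white Gaussian noise, and the write channel with a binary Markov state. It is shown that this rate is strictly below capacity for every finite response with at least two nonzero taps, at every signal-to-noise ratio. The same is shown for every such write channel whose insertion and deletion probabilities are positive and not both one. At low noise we determine the rate exactly. It equals the symmetric information rate for each finite response at all sufficiently high signal-to-noise ratios, and for the Bernoulli state write channel with parameter at most $1/40$.
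\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{rror-correcting} codes for magnetic recording are usually binary linear codes. Interleaving, scrambling and linear precoding turn such a code into a coset of another linear code. A basic limit on these systems is therefore the largest rate at which coset codes can be decoded reliably, which we call the \emph{linear coding capacity} $\Cl$. For a binary-input memoryless channel it is the mutual information under a uniform input, because each coordinate of a coset is either constant or uniform. It can thus be smaller than the capacity $C$, as shown by Ahlswede \cite{ahl}. Recording channels have memory, and for them this reasoning fails. A short parity check changes the joint distribution of neighbouring symbols, and a code can use such checks to avoid patterns that the channel handles badly.

Random coset codes achieve the symmetric information rate (SIR) $\Cu$, the information rate of independent and uniformly distributed (i.u.d.) inputs \cite{gal}. Multistage schemes approach it \cite{sps07}, and Reed--Muller codes were recently shown to achieve it \cite{pkcr}. Kav\v{c}i\'c, Ma and Mitzenmacher \cite{kmm} proved that the SIR bounds the rate of Gallager coset codes under sum-product decoding. It does not bound all linear codes. Iyengar, Siegel and Wolf \cite{isw} introduced a write channel for bit-patterned media and observed that the $2$-repetition code exceeds the SIR over a range of parameters. Spectral shaping has a similar effect on partial response channels at low signal-to-noise ratio (SNR) \cite{sps03,doan}. Designs that aim at capacity use specially constructed inner trellis codes \cite{kmv}, guided by numerically optimized Markov inputs \cite{vkal}. This leaves open whether well-chosen coset codes could reach capacity by themselves. We know of no earlier result that rules this out, and of no earlier proof that even the SIR is below capacity for every response and SNR.

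In this paper we prove the following, for arbitrary coset codes and decoders.
\begin{itemize}
\item $\Cl<C$ for every binary-input Gaussian partial response channel with finitely many taps, at least two of them nonzero, at every SNR (Theorem~\ref{thm_pr}).
\item $\Cl<C$ for every binary Markov state channel of \cite{isw} whose two transition probabilities are positive and not both one (Theorem~\ref{thm_write}).
\item $\Cl=\Cu$ for each finite response, with or without spectral nulls, at all sufficiently high SNR (Theorem~\ref{thm_high}), and for the Bernoulli state channel with $\p\le1/40$ (Theorem~\ref{thm_low}).
\end{itemize}
Linear codes do achieve capacity in the cases that the first two statements exclude, so these statements classify both families completely.

The main idea is that the parity checks of a code sit at fixed positions. If their positions could be seen in the output, the encoder could send additional information by moving them. A capacity-achieving code must therefore hide them, and on these channels it cannot. This step is related to the theory of output statistics of good codes \cite{sv}, and it follows the pattern of Landau's domain-wall argument against phase coexistence in one dimension. We also use Gaussian interpolation \cite{tal}, Birkhoff's contraction theorem \cite{sen}, and an explicit inverse of a channel matrix in the spirit of \cite{paw}.

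Section~\ref{sec_model} defines the channels, and Section~\ref{sec_lin} gives a coding theorem for coset codes. Section~\ref{sec_opt} develops two general tools. They are applied to the partial response channel in Section~\ref{sec_pr} and to the binary Markov state channel in Section~\ref{sec_markov}. Section~\ref{sec_bern} treats the Bernoulli state channel at low noise, and Section~\ref{sec_conc} concludes.

\section{Channel Model}\label{sec_model}
\subsection{Notation}
We write $X_i^j=(X_i,\dots,X_j)$, and $[i,j]$ for an interval of integers. Inputs take values in $\{+1,-1\}$, identified with $GF(2)$ by $b\mapsto(-1)^b$. An \emph{input law} is a probability measure on $\{\pm1\}^{\mathbb Z}$, and $U$ is the i.u.d.\ law. With the weak topology the input laws form a compact metrizable space. The left shift $T$ acts on sequences and on laws. Information is measured in nats unless stated otherwise, and $H_b$ is the binary entropy function.

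\subsection{Model}
All our channels have the form
\begin{equation}\label{eq_model}
Y_i=F(X_{i-m}^i,Z_i,N_i)\in\mathbb R .
\end{equation}
Here $(Z_i)$ is a stationary, irreducible and aperiodic finite Markov chain, $(N_i)$ is i.i.d., and the two are independent of each other and of the input. We put $B=H(Z_0)$ and
\[
I_n(\mu)=I(X_{1-m}^n;Y_1^n)\quad\text{for }X\sim\mu .
\]
This is a continuous function of $\mu$.

\subsubsection{Partial response channel}
There is no state, and
\[
Y_i=V_i+\sigma N_i,\qquad V_i=\sum_{k=0}^m h_kX_{i-k},
\]
where the $N_i$ are standard Gaussian, $\sigma>0$, $m\ge1$ and $h_0h_m\ne0$. Up to a delay, this covers every finite real response with at least two nonzero taps.

\subsubsection{Binary Markov state channel}
The channel $W(\pin,\pde)$ of \cite{isw} is
\[
Y_i=X_{i-Z_i},\qquad Z_i\in\{0,1\}.
\]
The state moves from $0$ to $1$ with probability $\pin$, which duplicates a symbol. It moves from $1$ to $0$ with probability $\pde$, which deletes one. We assume
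\begin{equation}\label{eq_range}
0<\pin,\pde\le1,\qquad(\pin,\pde)\ne(1,1).
\end{equation}
The case $\pde=1$ is the grains channel \cite{isw,mbk}.

\subsubsection{Bernoulli state channel}
This is $W(\p)=W(\p,1-\p)$, whose states are i.i.d. For $\p=1/2$ it is the Ising channel \cite{bb}.

\subsection{Coset codes}
A \emph{coset code} of length $n$ is a coset of a subspace of $GF(2)^n$. A uniformly chosen codeword is written in positions $1,\dots,n$, all other inputs are $+1$, and the decoder sees $Y_1^n$.

An input law $\mu$ is \emph{affine} if each of its finite-dimensional marginals is uniform on a coset. Equivalently,
\[
\hat\mu(a)=\E_\mu\prod_{i\in a}X_i\in\{0,+1,-1\}
\]
for every finite $a\subset\mathbb Z$. The affine laws therefore form a closed shift-invariant set.

A \emph{check} of an affine law is a nonempty $a$ with $\hat\mu(a)\ne0$. The symmetric difference of two distinct checks is a check. An interval is \emph{constrained} if it contains a check; otherwise the inputs on it are i.u.d. Position $i$ is \emph{free} if no check has largest element $i$, and then $X_i$ is uniform and independent of all earlier inputs.

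\section{Linear Coding Capacity}\label{sec_lin}
\begin{prop}[Block inequalities]
For every input law $\mu$,
\begin{equation}\label{eq_sub}
I_{j+k}(\mu)\le I_j(\mu)+I_k(T^j\mu)+B .
\end{equation}
If $X_{-\infty}^j$ and $X_{j+1}^\infty$ are independent, then
\begin{equation}\label{eq_sup}
I_{j+m+k}(\mu)\ge I_j(\mu)+I_k(T^{j+m}\mu).
\end{equation}
\end{prop}
\begin{IEEEproof}
For $Y'=Y_1^j$ and $Y''=Y_{j+1}^{j+k}$, the chain rule gives
\[
I(X;Y',Y'')\le I(X;Y')+I(X;Y'')+I(Y';Y''|X).
\]
The last term is at most $H(Z_j)=B$. For \eqref{eq_sup}, discard $Y_{j+1}^{j+m}$ and use $I(X',X'';Y',Y'')\ge I(X';Y')+I(X'';Y'')$, which holds for independent $X'$ and $X''$.
\end{IEEEproof}

Let $c_n$ be the maximum of $I_n$ over all laws, or over affine laws, or let $c_n=I_n(U)$. In each case $c_{j+k}\le c_j+c_k+B$ and $c_{j+m+k}\ge c_j+c_k$. Hence $c=\lim c_n/n$ exists, and
\begin{equation}\label{eq_sand}
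nc-B\le c_n\le(n+m)c .
\end{equation}
The three limits are denoted by $C$, $\Cl$ and $\Cu$, so that $\Cu\le\Cl\le C$. The standard random coding argument gives them their operational meaning.

\begin{prop}[Coding theorem]
The supremum of the rates achievable with vanishing average error probability is $\Cl$ for coset codes and $C$ for unrestricted codes.
\end{prop}
\begin{IEEEproof}
A coset code defines an affine law, so Fano's inequality gives the converse.

For achievability, take an affine law attaining $c_L$, and let $A$ be the coset on which $X_{1-m}^L$ is uniform. Encode by a uniformly random affine map from $GF(2)^k$ to $A^q$. The codewords are uniform and pairwise independent. Let $\imath(x;y)$ be the information density between a uniform element of $A$ and its last $L$ outputs. The decoder looks for a unique message whose $q$ blocks satisfy $\sum_j\imath(x_j;y_j)\ge q(c_L-\epsilon)$.

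The true message passes with probability tending to one, by the ergodic theorem. Any other passes with probability at most $e^{-q(c_L-\epsilon)}$, by Markov's inequality. So the error probability vanishes when $k\ln2\le q(c_L-2\epsilon)$. An affine map with error probability below one is injective, and its image is a coset code. Thus every rate below $c_L/(L+m)$ is achievable, and we let $L\to\infty$. The same argument with independent codewords applies to $C$.
\end{IEEEproof}

\section{Capacity-Achieving Inputs}\label{sec_opt}
\subsection{Uniqueness of the output}
A code need not look the same at all positions. To describe it as seen from a random position, we use a shift-invariant probability measure $\rho$ on the space of input laws. We call $\rho$ an \emph{optimal ensemble} if
\begin{equation}\label{eq_opt}
\int I_n(\mu)\,d\rho(\mu)\ge nC-B\quad\text{for all }n .
\end{equation}

\begin{thm}[Output uniqueness]\label{thm_rigid}
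If $\rho$ is an optimal ensemble for a channel of the form \eqref{eq_model}, then $\rho$-almost all input laws produce the same output law, and this law is stationary.
\end{thm}
\begin{IEEEproof}
Draw $S$ and $S'$ independently from $\rho$. Given these, draw $X\sim S$ and $X'\sim S'$ independently. Let $Y$ and $Y'$ be their outputs under the same states and noise. The joint distribution of all these objects is shift-invariant.

Let $g$ be a bounded measurable function of a law, and let $f$ be a bounded measurable function of finitely many outputs. By the ergodic theorem the limits
\begin{align*}
\Lambda&=\lim_{L\to\infty}\frac1L\sum_{i=1}^Lg(T^iS)f(T^iY),\\
\Lambda'&=\lim_{L\to\infty}\frac1L\sum_{i=1}^Lg(T^iS)f(T^iY')
\end{align*}
exist in $L^1$. Their means are $\E[g(S)f(Y)]$ and $\E g(S)\,\E f(Y)$. We show that $\alpha=\Pb\{\Lambda\ne\Lambda'\}$ is zero.

Fix $M$, let $n=(M+1)L$ with $L>m$, and let $J$ be uniform on $[1,M]$ and independent of everything else. Let $\tilde X$ equal $X$ up to time $JL$ and $X'$ afterwards, and let $\tilde Y$ be its output. By \eqref{eq_sup}, \eqref{eq_opt} and the invariance of $\rho$,
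\[
I(\tilde X;\tilde Y_1^n|S,S',J)\ge(n-m)C-2B .
\]
By \eqref{eq_sand}, $I(\tilde X;\tilde Y_1^n|S,S')\le(n+m)C$. Given $(S,S')$, the variables $J,\tilde X,\tilde Y$ form a Markov chain. Subtracting the two bounds therefore gives
\begin{equation}\label{eq_J}
I(J;\tilde Y_1^n|S,S')\le2mC+2B .
\end{equation}

Now estimate $J$ from $S$ and $\tilde Y_1^n$. Split $[1,n]$ into $M+1$ blocks of length $L$. In each block average $g(T^iS)f(T^i\tilde Y)$, omitting the boundedly many terms that need outputs outside $[1,n]$. We have $\tilde Y_i=Y_i$ for $i\le JL$ and $\tilde Y_i=Y_i'$ for $i>JL+m$. So, as $L\to\infty$, the first $J$ averages tend in probability to $\Lambda$ and the others to $\Lambda'$. The position of the largest jump between consecutive averages equals $J$ with probability at least $\alpha-o(1)$. Fano's inequality and \eqref{eq_J} give
\[
\alpha\ln M\le2mC+2B+\ln2 .
\]
Since $M$ is arbitrary, $\alpha=0$.

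Thus $\E[g(S)f(Y)]=\E g(S)\,\E f(Y)$ for all $g$, which means that $\E[f(Y)|S]$ is almost surely constant. Countably many $f$ determine a law. Hence the law of $Y$ given $S$ is almost surely the unconditional law of $Y$, which is stationary.
\end{IEEEproof}

\begin{prop}[Limits of coset codes]\label{prop_limit}
Suppose that $\Cl=C>0$. Then there is an optimal ensemble $\rho$ supported on affine laws. Let $\lambda=\rho\{0\text{ is free}\}$. Then:
\begin{enumerate}
\item[(a)] $\frac1n\int H_\mu(X_1^n)\,d\rho\to\lambda\ln2$, and $\lambda\ln2\ge C$.
\item[(b)] Every shift-invariant event on which no position is free has $\rho$-measure zero.
\item[(c)] If $\lambda=1$, then $\Cu=C$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Let $\mu_L$ maximize $I_L$ among affine laws. Let $\rho$ be a weak limit point of the uniform distributions on $\mu_L,T\mu_L,\dots,T^{L-1}\mu_L$. It is shift-invariant and supported on affine laws. Fix $n$, cut $[1,L]$ at the integers in one residue class modulo $n$, and apply \eqref{eq_sub}. Averaging over the classes gives
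\[
I_L(\mu_L)\le\frac1n\sum_{i=0}^{L-1}\big(I_n(T^i\mu_L)+B\big)+O(1).
\]
Dividing by $L$ and passing to the limit gives \eqref{eq_opt}.

For affine $\mu$, the entropy $H_\mu(X_0|X_{-k}^{-1})$ decreases with $k$ to $\ln2$ if $0$ is free, and to $0$ otherwise. The chain rule and the invariance of $\rho$ give the limit in (a). The inequality follows from $I_n(\mu)\le H_\mu(X_{1-m}^n)$.

If an event $E$ as in (b) had positive measure, the same computation for $\rho(\cdot|E)$ would give $\int_EI_n\,d\rho=o(n)$. Since $I_n\le(n+m)C$ everywhere, this contradicts \eqref{eq_opt}.

If $\lambda=1$, then almost surely all positions are free. So $\rho$ is concentrated on $U$, and \eqref{eq_opt} gives (c).
\end{IEEEproof}

\begin{cor}[Injective channels]
Suppose that a channel of the form \eqref{eq_model} maps distinct input laws to distinct output laws. Then $\Cl=C$ if and only if $\Cu=C$.
\end{cor}
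\begin{IEEEproof}
Let $\Cl=C>0$. By Theorem~\ref{thm_rigid}, $\rho$ is concentrated on one law, so $\lambda\in\{0,1\}$. Parts (a) and (c) of Proposition~\ref{prop_limit} give $\Cu=C$. The other cases are immediate.
\end{IEEEproof}

Our channels need not be injective. For example, $W(1/2)$ treats the two alternating sequences alike. We will therefore prove $\lambda=1$ for them directly.

\subsection{Improving on the uniform input}
Let $Q$ be the law of $Y_1^n$ under $U$. Let $W_x$ be its law given $X_{1-m}^n=x$, and $W_\mu$ its law under $\mu$. Put
\[
\Psi(x)=D(W_x\|Q),\qquad D_\mu=D(W_\mu\|Q).
\]
The usual decomposition of mutual information gives
\begin{equation}\label{eq_gold}
I_n(\mu)-I_n(U)=\E_\mu\Psi-\E_U\Psi-D_\mu .
\end{equation}

\begin{prop}[Local improvement]\label{prop_move}
Let $u,v$ be words of length $k$, and let $0<\gamma\le1$. Suppose that, for all $n$, we have $\Psi(x)\ge\Psi(x')+\gamma$ whenever $x$ and $x'$ read $u$ and $v$, respectively, on an interval in $[1,n]$ and agree elsewhere. Then
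\[
C\ge\Cu+\frac{\gamma^2}{8k2^k}.
\]
\end{prop}
\begin{IEEEproof}
Let $n=qk$ and split $[1,n]$ into $q$ blocks. Starting from $U$, and one block at a time, change the probabilities of $u$ and $v$ to $2^{-k}(1+\epsilon)$ and $2^{-k}(1-\epsilon)$. Keep the blocks independent. Each step increases $\E\Psi$ by at least $2^{-k}\epsilon\gamma$. For the resulting law, data processing and the $\chi^2$ bound give $D_\mu\le2q2^{-k}\epsilon^2$. Take $\epsilon=\gamma/4$ in \eqref{eq_gold}.
\end{IEEEproof}

\section{Partial Response Channel}\label{sec_pr}
\subsection{Arbitrary SNR}
\begin{prop}[Shaping gain]\label{prop_prgain}
For every partial response channel, $\Cu<C$.
\end{prop}
\begin{IEEEproof}
Write $V_1^n=\mathbf Hx$ and $G=\mathbf H^{\mathsf T}\mathbf H/\sigma^2$. Any input word can be written as $\big(x_j(1-2e_j)\big)_j$ with $e\in\{0,1\}^{n+m}$. When $x$ is sent, the log-likelihood ratio of this word to $x$ is $\xi\cdot e-\frac12e^{\mathsf T}Ke$. Here $K_{jl}=4x_jx_lG_{jl}$, and $\xi$ is centered Gaussian with covariance $K$. Hence
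\begin{align*}
\Psi(x)&=(n+m)\ln2-\Phi(K),\\
\Phi(K)&=\E\ln\sum_e\exp\big(\xi\cdot e-\tfrac12e^{\mathsf T}Ke\big).
\end{align*}

Let $K'$ correspond to another input $x'$, and put $K_t=K'+t(K-K')$ for $0\le t\le1$. Write $\langle\cdot\rangle$ for the average over $e$ with the weights appearing in $\Phi(K_t)$. By Gaussian integration by parts \cite[Sec.~1.3]{tal}, the change in the covariance of $\xi$ contributes
\[
\tfrac12\sum_{j,l}(K-K')_{jl}\,\E\big[\langle e_je_l\rangle-\langle e_j\rangle\langle e_l\rangle\big]
\]
to $d\Phi(K_t)/dt$. The change in the quadratic term cancels the part involving $\langle e_je_l\rangle$. Therefore
\begin{equation}\label{eq_interp}
\Psi(x)-\Psi(x')=\frac12\sum_{j,l}(K-K')_{jl}\int_0^1\E\big[\langle e_j\rangle\langle e_l\rangle\big]dt .
\end{equation}
Every integrand is nonnegative.

Let $r_d=\sum_kh_kh_{k+d}$, so that $r_m=h_0h_m\ne0$. Take an interval $[c-m,c+m]\subset[1,n]$. Let $x_c=1$, and choose $x_{c\pm d}$ so that $x_{c\pm d}\,r_d\ge0$ for $1\le d\le m$. Obtain $x'$ by negating $x_c$. The entries of $K-K'$ at $(c,c\pm d)$ and $(c\pm d,c)$ are $8|r_d|/\sigma^2$, and all others are zero. So every term in \eqref{eq_interp} is nonnegative.

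It remains to bound one term uniformly. The absolute row sums of $K_t$ are at most $\Gamma=4(\sum_k|h_k|)^2/\sigma^2$. Given the other coordinates, the log-odds of $e_j=1$ are thus at least $\xi_j-\Gamma$. It follows that $\ln\langle e_j\rangle\ge-\ln2-\Gamma-|\xi_j|$. Since $\E|\xi_j|\le\sqrt\Gamma$, Jensen's inequality gives
\[
\Psi(x)-\Psi(x')\ge2|h_0h_m|\sigma^{-2}e^{-2\Gamma-2\sqrt\Gamma}.
\]
This bound does not depend on $n$ or on the other inputs, and Proposition~\ref{prop_move} applies.
\end{IEEEproof}

\begin{thm}[Gap to capacity]\label{thm_pr}
For every finite response with at least two nonzero taps and every $\sigma>0$, we have $\Cl<C$.
\end{thm}
\begin{IEEEproof}
Suppose that $\Cl=C$, which is positive by Proposition~\ref{prop_prgain}. Take $\rho$ from Proposition~\ref{prop_limit}, so that $\lambda>0$. The law of $Y$ determines that of $V$, because Gaussian characteristic functions do not vanish. By Theorem~\ref{thm_rigid}, $V$ has the same stationary law for almost all $\mu$.

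Compute with one such $\mu$ for which $0$ is free. For every $k$,
\[
H(V_0|V_{-k}^{-1})\ge H(V_0|X_{-\infty}^{-1})=\ln2 .
\]
Stationarity gives $H(V_1^n)\ge n\ln2$. Hence $H_\mu(X_{1-m}^n)\ge n\ln2$ for almost all $\mu$. Proposition~\ref{prop_limit} now gives $\lambda=1$ and $\Cu=C$, contradicting Proposition~\ref{prop_prgain}.
\end{IEEEproof}

With a single nonzero tap the channel is memoryless and symmetric, and linear codes achieve its capacity \cite{gal}.

\subsection{High SNR}
We will compare the two parts of \eqref{eq_gold}. At high SNR, the contribution of a check to $D_\mu$ falls off slowly with its length, while its possible contribution to $\E_\mu\Psi$ is small and falls off quickly.

An input word of length $k>m$ produces $k-m$ noiseless outputs. Call it \emph{ambiguous} if another word of length $k$ produces the same ones. Half the difference of two such words is a nonzero $\{0,\pm1\}$-valued solution of $\sum_lh_le_{j-l}=0$. This solution is determined by its first $m$ entries, and it has no $m$ consecutive zeros because $h_0h_m\ne0$. Each nonzero entry fixes one input symbol. So the fraction of ambiguous words is at most $3^m2^{-\lfloor k/m\rfloor}$. Fix $k_0>m$ such that this is at most $1/4$ for all $k\ge k_0$.

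Quantize each output to the nearest possible value of $V_i$. Let $\epsilon$ be the largest error probability of this quantizer, so that $\epsilon\to0$ as $\sigma\to0$. For an affine law $\mu$, let $\nu_k$ be the number of constrained intervals of length $k$ in $[1-m,n]$.

\begin{prop}[Cost of checks]\label{prop_cost}
If $\epsilon<1/2$ and $k\ge k_0$, then
\[
\nu_k\le8k(1-2\epsilon)^{-2k}D_\mu .
\]
\end{prop}
\begin{IEEEproof}
On a constrained interval, at most half of the input words are possible under $\mu$. The set of their noiseless outputs has probability one under $\mu$, and probability at most $1/2+1/4$ under $U$. The two laws of the noiseless outputs are thus at total variation distance at least $1/4$.

The square matrix $P$ of the quantized channel satisfies $\|I-P\|\le2\epsilon$ in the maximum row sum norm. Hence $\|P^{-1}\|\le(1-2\epsilon)^{-1}$, and the distance between the two laws of the noisy outputs is at least $(1-2\epsilon)^k/4$. By Pinsker's inequality their divergence is at least $(1-2\epsilon)^{2k}/8$.

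At least $\nu_k/k$ of the constrained intervals are disjoint. Their outputs are independent under $U$, so $D_\mu$ is at least the sum of their divergences.
\end{IEEEproof}

Let $M_{i,j}$ be the trellis transfer matrix for $Y_{i+1}^j$. Its $(s,s')$ entry is the sum of the likelihoods of all input words on $[i-m+1,j]$ that begin with $s$ and end with $s'$, where $s,s'\in\{\pm1\}^m$. It is positive when $j-i\ge m$. For a positive matrix put
\[
\Delta(M)=\max_{s,s',t,t'}\ln\frac{M(s,t)M(s',t')}{M(s,t')M(s',t)} .
\]
We use Birkhoff's theorem in the following form \cite[Ch.~3]{sen}. If $M'$ is nonnegative with no zero column, then $\Delta(MM')\le\Delta(M)$. If $M'$ is positive, then $\Delta(MM')\le\Delta(M)\tanh(\Delta(M')/4)$.

\begin{prop}[Uniform forgetting]\label{prop_forget}
There are constants $c$, $k_1$ and $0<\vartheta<1$, depending only on the response, such that for all sufficiently small $\sigma$ and all $k\ge k_1$,
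\[
\E_U\Delta(M_{0,k})\le c\,\sigma^{-2}\vartheta^k .
\]
\end{prop}
\begin{IEEEproof}
Let $w$ consist of $2R$ copies of an unambiguous word of length $k_0$, placed on $[1-m,b]$ with $b=2Rk_0-m$. Define the cost of a word $x$ on this interval as $\|\mathbf H(x-w)\|^2$.

Fix the first and last $m$ symbols of $x$. The minimum cost is at most a constant $c_0$ independent of $R$, since $x$ may equal $w$ elsewhere. Each copy on which $x$ differs from $w$ costs at least some $c_1>0$. Choose $R>c_0/c_1$. A minimizing word then agrees with $w$ on a whole copy in each half. It also agrees with $w$ between these copies, since otherwise replacing that part by $w$ would lower the cost. Thus all minimizing words, for all choices of the end symbols, pass through one trellis state $s^*$ at the midpoint $t$.

Suppose that $w$ is sent and $\sigma\to0$. Up to a common term, the log-likelihood of $x$ is minus its cost divided by $2\sigma^2$, plus a Gaussian term of order $1/\sigma$. The minimizing words therefore dominate each entry, and
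\[
M_{0,b}(s,s')=(1+o(1))\,M_{0,t}(s,s^*)\,M_{t,b}(s^*,s')
\]
in probability. Hence $\Delta(M_{0,b})\to0$ in probability. Under $U$ the word $w$ has probability $2^{-b-m}$. So for small $\sigma$,
\[
\E_U\tanh(\Delta(M_{0,b})/4)\le1-2^{-b-m-1}.
\]
The same expression for the log-likelihoods gives $\E_U\Delta(M_{0,b})=O(\sigma^{-2})$.

Finally, split $[1,k]$ into blocks of $b$ outputs separated by gaps of $m$ outputs. The matrices of these blocks are i.i.d.\ under $U$. Birkhoff's theorem bounds $\Delta(M_{0,k})$ by $\Delta$ of the first block times the product of the contraction factors of the others. Taking expectations proves the claim.
\end{IEEEproof}

\begin{thm}[Exact linear coding capacity]\label{thm_high}
For every finite response there is $\sigma_0>0$ such that $\Cl=\Cu$ for all $0<\sigma\le\sigma_0$.
\end{thm}
\begin{IEEEproof}
The single-tap case is memoryless, so let $m\ge1$. Let $\mu$ be affine. Put
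\[
\phi_i=-\ln\Pb_U(X_i\,|\,X_{1-m}^{i-1},Y_1^n)\ge0 ,
\]
where the posterior is always the one computed under $U$. Since $\Psi(x)=(n+m)\ln2+\E[\ln\Pb_U(x|Y_1^n)\,|\,x]$, the chain rule gives
\begin{equation}\label{eq_chain}
\E_\mu\Psi-\E_U\Psi\le m\ln2+\sum_{i=1}^n(\E_U\phi_i-\E_\mu\phi_i).
\end{equation}
By the Bhattacharyya bound, each summand is at most
\[
\E_U\phi_i\le H_U(X_i|X_{i-m}^{i-1},Y_i)\le\delta,\qquad\delta=e^{-h_0^2/2\sigma^2}.
\]

Suppose that $[i-m,j]$ is unconstrained, with $i+m\le j\le n$. The posterior odds for $X_i$ are a likelihood ratio for $Y_i$ multiplied by
\[
(M_{i,j}\beta)(s_+)\,/\,(M_{i,j}\beta)(s_-).
\]
Here $s_\pm$ are the two possible states at time $i$, and $\beta$ is a positive vector determined by the later outputs. Replacing $\beta$ by the all-ones vector changes the log-odds, and hence $\phi_i$, by at most $\Delta(M_{i,j})$. The modified $\phi_i$ has the same distribution under $\mu$ and $U$, and so does $\Delta(M_{i,j})$. The $i$th summand is therefore at most $2\E_U\Delta(M_{i,j})$.

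Take the geometric mean of the two bounds and use Proposition~\ref{prop_forget}. If an unconstrained interval of length $k\ge0$ starts at $i-m$ and ends by $n$, the $i$th summand is at most
\[
\eta_k=c'\sigma^{-1}\delta^{1/2}\vartheta^{k/2}.
\]
The constant $c'$ depends only on the response, and is chosen large enough that $\eta_k\ge\delta$ for the small $k$ not covered by Proposition~\ref{prop_forget}.

Group the indices $i$ by the largest such $k$, and put $k'=\max(k+1,k_0)$. For an index in group $k$, the interval of length $k'$ starting at $i-m$ is constrained or extends beyond $n$. The group thus has at most $\nu_{k'}+k'$ members. Proposition~\ref{prop_cost} and \eqref{eq_chain} give
\begin{align*}
\E_\mu\Psi-\E_U\Psi&\le\zeta D_\mu+O(1),\\
\zeta&=\sum_{k\ge0}8k'(1-2\epsilon)^{-2k'}\eta_k ,
\end{align*}
where the $O(1)$ term does not depend on $n$ or $\mu$.

As $\sigma\to0$, both $\epsilon$ and $\sigma^{-1}\delta^{1/2}$ tend to zero while $\vartheta$ stays fixed. Hence $\zeta\to0$. Once $\zeta\le1$, \eqref{eq_gold} gives $I_n(\mu)\le I_n(U)+O(1)$ for every affine $\mu$.
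\end{IEEEproof}

\section{Binary Markov State Channel}\label{sec_markov}
We assume \eqref{eq_range} throughout. Reversing time and complementing the state exchanges $\pin$ and $\pde$, as in \cite{isw}. Time reversal preserves $U$ and the set of affine laws, so $C$, $\Cl$ and $\Cu$ are symmetric in the two parameters. We may therefore assume that $\pin<1$.

The zero-error capacity is half a bit \cite{isw}. We first show that the capacity is strictly larger.

\begin{prop}[Repetition is suboptimal]\label{prop_half}
$C>\frac12\ln2$.
\end{prop}
\begin{IEEEproof}
Under the repetition law $\mu$, the symbols $X_{2j-1}=X_{2j}$ are i.u.d.\ over $j$, and $Y_{2j}=X_{2j}$. Hence $I_n(\mu)+I_n(T\mu)\ge n\ln2$, and $C\ge\frac12\ln2$. If equality held, the uniform distribution on $\{\mu,T\mu\}$ would be an optimal ensemble. By Theorem~\ref{thm_rigid}, the output under $\mu$ would be stationary.

However, $Y_0\ne Y_1\ne Y_2$ is impossible, because $Y_1\in\{Y_0,Y_2\}$. On the other hand, $Y_1\ne Y_2\ne Y_3$ occurs when $X_0\ne X_2\ne X_4$, $Z_1=1$ and $Z_3=0$. This has positive probability by \eqref{eq_range}.
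\end{IEEEproof}

\begin{prop}[Shaping gain]\label{prop_wgain}
$\Cu<C$.
\end{prop}
\begin{IEEEproof}
Apply Proposition~\ref{prop_move} with
\[
u=(+1)^{3L},\qquad v=(+1)^L(-1)^L(+1)^L ,
\]
for large $L$. Let $x,x'$ contain $u,v$ and agree elsewhere. Call $t$ a transition of $x$ if $x_t\ne x_{t-1}$, and let $t_1,t_2$ be the two additional transitions of $x'$. We have
\[
\Psi(x)=-H(Y_1^n|x)-\E[\ln Q(Y_1^n)\,|\,x].
\]
All limits below are as $L\to\infty$, and are uniform in $n$ and in the other inputs.

Given the input, the output reveals exactly the states at the transitions. The state chain is mixing, so
\[
H(Y_1^n|x')-H(Y_1^n|x)\to2H_b(\pi),\qquad\pi=\frac{\pin}{\pin+\pde}.
\]

Given the states, i.u.d.\ inputs produce i.u.d.\ outputs, except that $Y_i=Y_{i-1}$ when $(Z_{i-1},Z_i)=(0,1)$. Thus $2^nQ(y)$ is a product of $2\times2$ matrices, one for each $i\in[2,n]$, multiplied on the left by the stationary vector and on the right by the all-ones vector. The matrix is
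\[
M=\begin{pmatrix}1-\pin&2\pin\\ \pde&1-\pde\end{pmatrix}
\]
if $y_i=y_{i-1}$. Otherwise it is $M$ with its upper right entry replaced by zero.

Send $x$ and $x'$ through the same states, obtaining $y$ and $y'$. Then $y'$ has two more transitions than $y$, at $t_1+Z_{t_1}$ and $t_2+Z_{t_2}$. They lie far apart, and far from both ends of a constant stretch of $y$. The matrix $M$ is primitive, so the Perron--Frobenius theorem gives
\[
Q(y')/Q(y)\to(1-d)^2 .
\]
Here $d$ is the stationary probability of a $0\to1$ step in the Markov chain obtained by normalizing $M$ with its Perron eigenvector. In particular $d\le1/2$.

Put $s=\pin+\pde$ and $R=\sqrt{s^2+4\pin\pde}$. The Perron eigenvalue is $\theta=(2-s+R)/2$, and
\[
d=\frac{\partial\ln\theta}{\partial\ln M_{01}}=\frac{2\pin\pde}{\theta R}.
\]
Since $R>s$ and $s<2$,
\[
\theta R=\tfrac12\big(R^2+(2-s)R\big)>s+2\pin\pde\ge s^2 .
\]
Therefore $d<2\pi(1-\pi)$, and
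\[
-\ln(1-d)\le2d\ln2<4\pi(1-\pi)\ln2\le H_b(\pi).
\]
It follows that $\Psi(x)-\Psi(x')\to2\big(H_b(\pi)+\ln(1-d)\big)>0$.
\end{IEEEproof}

\begin{thm}[Gap to capacity]\label{thm_write}
If $\pin$ and $\pde$ are positive and not both one, then $\Cl<C$ for $W(\pin,\pde)$.
\end{thm}
\begin{IEEEproof}
Suppose that $\Cl=C$, and take $\rho$ from Proposition~\ref{prop_limit}. Propositions~\ref{prop_half} and \ref{prop_wgain} give $1/2<\lambda<1$. Since $\lambda>1/2$, positions $-1$ and $0$ are both free with positive probability. Since $\lambda<1$, checks occur with positive probability.

Call $\max a-\min a$ the span of $a$. Let $\ell$ be the least span of a check that occurs with positive probability. Almost surely there is no check of smaller span anywhere.

For $A\subset[-\ell,0]$, let $A_Z\subset[-\ell-1,0]$ be the set of integers that occur an odd number of times among the $i-Z_i$, $i\in A$. Then $\prod_{i\in A}Y_i=\prod_{j\in A_Z}X_j$, so
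\begin{equation}\label{eq_corr}
\E_\mu\prod_{i\in A}Y_i-\E_U\prod_{i\in A}Y_i=\sum_{a\ne\emptyset}\Pb\{A_Z=a\}\,\hat\mu(a).
\end{equation}
A check in $[-\ell-1,0]$ has largest element $-1$ or $0$. Thus \eqref{eq_corr} vanishes when both positions are free. By Theorem~\ref{thm_rigid} it is almost surely constant in $\mu$. Hence it vanishes almost surely, for every such $A$.

Let $E_j$ be the event that some check of span $\ell$ has largest element $j$. Then $\rho(E_0\setminus E_{-1})>0$. Otherwise, since $\rho(E_0)=\rho(E_{-1})>0$, the event $E_0$ would be invariant up to a null set, contrary to Proposition~\ref{prop_limit}(b).

Take $\mu\in E_0\setminus E_{-1}$ outside the null sets above, with a check $a\subset[-\ell,0]$. There is no check in $[-\ell-1,-1]$. A second check in $[-\ell-1,0]$ would therefore contain $0$, and its symmetric difference with $a$ would be a check in $[-\ell-1,-1]$. So $a$ is the only check in $[-\ell-1,0]$. For $A=a$, the absolute value of \eqref{eq_corr} is then
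\[
\Pb\{A_Z=a\}\ge\Pb\{Z_{-\ell}=\dots=Z_0=0\}>0,
\]
a contradiction.
\end{IEEEproof}

The hypothesis cannot be weakened. If $\pin$ or $\pde$ is zero, the stationary state is constant and no coding is needed. If both are one, the $2$-repetition code achieves capacity \cite{isw}.

\section{Bernoulli State Channel}\label{sec_bern}
In Proposition~\ref{prop_deg} and the proof of Theorem~\ref{thm_low}, we fix $X_0=+1$ and regard $X_1^n$ as the input.

\begin{prop}[Degradation]\label{prop_deg}
Let $0<\p<1/3$ and $\kappa=(1-3\p)/(1+5\p)$. There is a channel from $Y_1^n$ to $\tilde X_1^n$ whose cascade with $W(\p)$ is the memoryless binary symmetric channel with crossover probability $(1-\kappa)/2$.
\end{prop}
\begin{IEEEproof}
With $x_0'=+1$, define the signed kernel
\[
W^-(x'|y)=\prod_{i=1}^n\frac{\ind[x_i'=y_i]-\p\,\ind[x_i'=x_{i-1}']}{1-\p}.
\]
Averaging over $y\sim W_x$ turns the $i$th factor into
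\[
\ind[x_i'=x_i]+\frac{\p}{1-\p}\big(\ind[x_i'=x_{i-1}]-\ind[x_i'=x_{i-1}']\big).
\]
All factors equal one if $x'=x$. Otherwise the factor at the first disagreement is zero. So $W^-$ inverts the channel, and it suffices to show that $W^-$ followed by the binary symmetric channel is a stochastic kernel.

Sum over $x_1',x_2',\dots$ in order. This expresses the composite kernel as $\prod_i(1+\kappa\tilde x_ia_i)/2$, where $b_0=1$ and
\[
a_i=\frac{y_i-\p b_{i-1}}{1-\p},\qquad b_i=\frac{a_i+\kappa\tilde x_i}{1+\kappa\tilde x_ia_i}.
\]
Here $a_i$ and $b_i$ are the normalized signed means of $x_i'$ before and after $\tilde x_i$ is included.

If $|b_{i-1}|\le3$, then $|a_i|\le A=(1+3\p)/(1-\p)$. We have $A>1$ and $\kappa A<1$, so
\[
|b_i|\le\frac{A-\kappa}{1-\kappa A}=3 .
\]
By induction every factor is positive. Each factor also sums to one over $\tilde x_i$.
\end{IEEEproof}

\begin{thm}[Exact linear coding capacity]\label{thm_low}
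For $W(\p)$ with $0<\p\le1/40$ or $39/40\le\p<1$, we have $\Cl=\Cu$.
\end{thm}
\begin{IEEEproof}
By symmetry let $\p\le1/40$. Conditioning an affine law on $X_0$ leaves it affine and lowers $I_n$ on average by at most $\ln2$. By sign symmetry we may take $X_0=+1$. It then suffices to prove $\E_\mu\Psi-\E_U\Psi\le D_\mu$ for affine laws $\mu$ of $X_1^n$, with $U$, $Q$ and $\Psi$ defined under this initial condition.

Let $\ell_j$ be the length of the shortest interval in $[1,n]$ that contains a check with largest element $j$. Put $\ell_j=\infty$ if there is none. Apply Proposition~\ref{prop_deg}. Under $U$ the $\tilde X_i$ are i.u.d. Under $\mu$ their product over a check $a$ has mean $\pm\kappa^{|a|}$. Data processing and Pinsker's inequality give
\begin{equation}\label{eq_vis}
D_\mu\ge\sum_j\big(\ln2-H(\tilde X_j|\tilde X_1^{j-1})\big)\ge\frac12\sum_j\kappa^{2\ell_j}.
\end{equation}

Next, Bayes' rule gives $Q(y_i|y_1^{i-1})=t_i/2$ and $\E_U[X_i|y_1^i]=(1-\p)y_i/t_i$, where
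\[
t_1=1+\p y_1,\qquad t_{i+1}=1+\frac{\p(1-\p)y_iy_{i+1}}{t_i}.
\]
Consequently $\Psi=\sum_i\psi_i$, with
\[
\psi_i(x)=\ln2-\E[\ln t_i\,|\,x]-H_b(\p)\,\ind[x_i\ne x_{i-1}].
\]
The recursion preserves the real interval $[1-\p,1+\p]$. On it, $\ln t$ varies by $\omega=\ln\frac{1+\p}{1-\p}$, and each step contracts differences of $\ln t$ by a factor of at most $r=\p/(1-\p)$.

If $[i-k+1,i]\subset[1,n]$ is unconstrained, then $Y_{i-k+2}^i$ has the same law under $\mu$ and $U$. Hence $\E_\mu\psi_i-\E_U\psi_i\le\eta_k$, where
\[
\eta_0=\eta_1=\omega+\tfrac12H_b(\p),\qquad\eta_k=\omega r^{k-2}\quad(k\ge2).
\]
Let $k_i\le i$ be the largest such $k$. If $k_i=i$, the difference is zero. Otherwise some check in $[i-k_i,i]$ contains $i-k_i$. If $j$ is its largest element, then $k_i=\ell_j-1+(i-j)$. Summing over $i$ gives
\begin{equation}\label{eq_infl}
\E_\mu\Psi-\E_U\Psi\le\sum_j\ \sum_{k\ge\ell_j-1}\eta_k .
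\end{equation}

For $\p\le1/40$ we have $\omega\le0.0501$, $H_b(\p)\le0.117$, $r\le1/39$ and $\kappa^2\ge0.67$. So $\sum_{k\ge\ell-1}\eta_k$ is at most $0.27$ for $\ell=1$, at most $0.161$ for $\ell=2$, and at most $0.052\cdot39^{3-\ell}$ for $\ell\ge3$. Each of these is less than $\frac12(0.67)^\ell$. Comparing \eqref{eq_infl} with \eqref{eq_vis} completes the proof.
\end{IEEEproof}

Some restriction on $\p$ is necessary, and at high noise the repetition code need not be the best linear code. Take $\p=1/2$ and write i.u.d.\ symbols in the pattern $a_1a_1b_1a_2a_2b_2\cdots$. Every $a_j$ is read without error. Given these, $b_j$ passes through a Z-channel with crossover probability $1/4$ if $a_j=a_{j+1}$, and through an erasure channel with erasure probability $1/2$ otherwise. In bits, this affine law has rate
\[
\frac13\Big(1+\frac12\Big(H_b(\tfrac38)-\frac12H_b(\tfrac14)\Big)+\frac14\Big)>0.508 .
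\]
With the upper bounds on $\Cu$ from \cite{isw} and on $C$ from \cite{hul}, the Ising channel satisfies, in bits,
\[
\Cu<0.455,\qquad0.508<\Cl<C\le0.5482 .
\]

\section{Conclusions}\label{sec_conc}
We studied the rates achievable by binary coset codes over Gaussian partial response channels and binary Markov state write channels. Apart from the single-tap channel and the write channels with a constant or strictly alternating state, no sequence of coset codes achieves capacity. We also showed that the SIR is the exact limit of coset codes for each finite response at sufficiently high SNR, and for the Bernoulli state channel with $\p\le1/40$. In these regimes the entire gain over the SIR requires nonlinear coding.

Several questions remain. Theorems~\ref{thm_pr} and \ref{thm_write} use compactness and give no numerical value for $C-\Cl$. The constants $\sigma_0$ and $1/40$ were not optimized, and the noise level at which $\Cl$ first exceeds the SIR is unknown. Finally, the general results of Sections~\ref{sec_lin} and \ref{sec_opt} apply to $K$-ary Markov state channels with an irreducible aperiodic state, and to the cascade of a write channel with a partial response channel, but we have not proved a strict gap for those channels.

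\end{document}
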